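# Large-Pool Consistency of Standardized Boltzmann Selection from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion beam search proposes a pool of candidates and retains one of them. Progress-Annealed Candidate Selection (PACS) makes this choice through a softmax of scores standardized within the pool. Its main theoretical guarantee concerns a fixed, finitely supported proposal, a finite selection strength, and a positive stabilizer. As the pool size $B$ grows, the conditional law of the retained candidate converges almost surely in total variation to a tilted proposal, and the unconditional law converges at rate $O(B^{-1/2})$. The existing proof treats convergence and rate separately, using continuity, a local Lipschitz bound, and an exceptional event. Here, we derive the full statement, under the same assumptions, from one elementary inequality that holds for every pool. The inequality bounds the selection error by a multiple of the largest relative error in the candidate frequencies. Its proof takes three short steps and needs no localization. It also gives an explicit constant, which depends on the proposal but is uniform in the selection strength and the stabilizer.

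## 1 Introduction

Sampling several candidates and retaining one by its score is a common way to steer a frozen generative model. When the scores pass through a softmax at a fixed temperature, this is importance resampling, and its large-pool behavior is well understood (Rubin, 1987; Agapiou et al., 2017; Verdun et al., 2025). PACS, introduced for regulatory DNA design, first divides the scores by their stabilized standard deviation within the pool (Anonymous, 2026). Each weight then depends on every candidate, so fixed-temperature results do not apply directly.

Proposition 1 of Anonymous (2026) shows that this selector is nevertheless consistent on a finite support. Its proof regards selection as a nonlinear map of the empirical candidate distribution. Continuity of the map gives convergence. The rate requires a second argument, which separates pools near the population from the remaining ones. This raises a question: *Can one direct estimate, valid for every pool, deliver both conclusions?*

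Here we give such an estimate by measuring errors in **relative** terms. If every candidate frequency has relative error at most $\varepsilon$, so does the standard deviation. Once the largest Boltzmann weight is scaled to one, this moves each weight by at most $\varepsilon$, whatever the selection strength. Normalizing the weights finishes the argument.

For independent candidates from a fixed, finitely supported proposal and a positive stabilizer, this note makes two contributions:

- We prove every assertion of the large-pool consistency proposition from one deterministic inequality and the elementary behavior of binomial frequencies.
- With no further work, we obtain an explicit bound for every pool size, and convergence that is uniform in the selection strength.

## 2 Related work

**Consistency of standardized selection.** The closest work is Anonymous (2026, Appendix C.1), which contains the only earlier proof of this proposition that we know. We keep its grouping of equal candidates, its use of the strong law and the binomial variance, and its observation about constant scores. We replace its analysis of the selection map. Kim (2026) also standardizes scores before resampling and obtains convergence in probability. Beskos et al. (2016) prove a weak law and a central limit theorem for particle weights that depend on empirical statistics, under continuity and differentiability assumptions. Those results cover multiple steps and are asymptotic, whereas our estimate concerns one step and holds pool by pool.

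**Selection at a fixed temperature.** For a fixed square-integrable weight function, Agapiou et al. (2017, Theorem 2.1) bound the bias and mean squared error of self-normalized importance sampling by $O(1/B)$ on bounded test functions. Verdun et al. (2025, Theorem 1) give an $O(1/B)$ KL bound for soft best-of-$B$ sampling by symmetry and Jensen's inequality. In both settings the unnormalized weights are independent, which generally fails after standardization.

**Stability of reweighted measures.** Our individual tools are classical, and each is written out where it is used. Scaling the largest weight to one and bounding total variation through the inverse normalizing constant is standard in Bayesian stability theory (Sprungk, 2020, Theorem 8). The pairwise formula for the variance is familiar from U-statistics (Hoeffding, 1948). Comparing variances under a bounded density ratio is the idea behind the perturbation principle of Holley & Stroock (1987). Our convexity step is a form of Bernoulli's inequality. What we add is their combination, in which the same relative error passes from the frequencies to the temperature and then to the weights.

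## 3 Background and problem formulation

### 3.1 The Standardized Selector

Fix one parent and one reverse-diffusion step. Let $Q$ be the proposal and $\mathcal S$ its finite support, so that $Q(z)>0$ for all $z\in\mathcal S$. Fix a score $v:\mathcal S\to\mathbb R$, a stabilizer $\delta>0$, and a selection strength $\kappa\in[0,\infty)$. A negative strength reduces to this case by changing the signs of $\kappa$ and $v$.

Let $Z_1,Z_2,\ldots$ be independent with law $Q$. The pool consists of the first $B$ draws, whose scores have mean and variance

$$\bar v_B=\frac1B\sum_{i=1}^B v(Z_i),\qquad \sigma_B^2=\frac1B\sum_{i=1}^B\big(v(Z_i)-\bar v_B\big)^2 .$$

The selector draws an index $I\in\{1,\ldots,B\}$ according to

$$\Pr(I=i\mid Z_1,\ldots,Z_B)\;\propto\;\exp\Big\{\kappa\,\frac{v(Z_i)-\bar v_B}{\sigma_B+\delta}\Big\}.\tag{1}$$

We write $\widehat Q_{B,\kappa}$ for the law of $Z_I$ given the pool, and $\overline Q_{B,\kappa}=\mathbb E\,\widehat Q_{B,\kappa}$ for its unconditional law.

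### 3.2 Problem Formulation: The Large-Pool Limit

Let $m$ and $\sigma^2$ be the mean and variance of $v$ under $Q$. The target distribution is

$$Q_\kappa(z)\;\propto\;Q(z)\exp\Big\{\kappa\,\frac{v(z)-m}{\sigma+\delta}\Big\}.\tag{2}$$

We use the distance $\|P-P'\|_{\mathrm{TV}}=\tfrac12\|P-P'\|_1$. Proposition 1 of Anonymous (2026) makes four assertions:

1. $\|\widehat Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\to0$ almost surely.
2. $\|\overline Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\to0$.
3. For fixed $\kappa$, the latter distance is $O(B^{-1/2})$.
4. When $\sigma=0$, both $Q_\kappa$ and $\overline Q_{B,\kappa}$ equal $Q$ at every pool size.

## 4 Methods

### 4.1 Controlling Selection by Relative Frequency Error

We summarize a pool by its frequencies and their largest relative error:

$$\widehat q_B(z)=\frac1B\sum_{i=1}^B\mathbf 1\{Z_i=z\},\qquad \varepsilon_B=\max_{z\in\mathcal S}\Big|\frac{\widehat q_B(z)}{Q(z)}-1\Big| .\tag{3}$$

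Let $v_\star=\max_{\mathcal S}v$, and let $p_\star=Q(v=v_\star)>0$ be the proposal mass of the best-scoring states. In the setting of Section 3, every pool satisfies

$$\|\widehat Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\le\frac{2\,\varepsilon_B}{p_\star}.\tag{4}$$

This includes pools that miss some states and pools whose scores are all equal. The error $\varepsilon_B$ tends to zero almost surely and has mean $O(B^{-1/2})$, so the first three assertions follow together. The fourth is immediate from the definitions. Appendix A.1 gives the formal statement and the entire proof.

### 4.2 Comparison with the Original Argument

Table 1 lists the steps that change. The original proof invokes local Lipschitz continuity of the selection map without deriving it. The property does hold, by smoothness where the variance is positive. That proof could also be trimmed by absorbing its exceptional event into the constant, but it would still rest on the smoothness check and leave the constant unspecified. Inequality (4) makes regularity of the map unnecessary.

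Table 1: Ingredients of the two proofs. Both use the strong law, the binomial variance, and Jensen's inequality.

| Goal | Anonymous (2026) | This note |
|---|---|---|
| Almost-sure limit | Continuity of the selection map and the continuous mapping theorem | Inequality (4) |
| Unconditional limit | Bounded convergence | Expectation of (4) |
| Rate, typical pools | Local Lipschitz bound, assuming $\sigma>0$ | The same expectation |
| Rate, remaining pools | Choice of a neighborhood, Markov's inequality, and a split expectation | Not needed |
| Constant | Unspecified, for fixed $\kappa$ | Explicit, free of $\kappa$ and $\delta$ |

## 5 Conclusion and Limitations

On a finite support, large-pool consistency of the PACS selector follows from one relative-error inequality. For a fixed proposal and score, the same bound serves every selection strength that an annealing schedule might use. Like the original proposition, the result concerns one selection step and does not describe the final output of a beam search. The constant grows when the proposal has rare states, so it is not numerically informative for DNA proposals at practical pool sizes. We do not claim that $B^{-1/2}$ is the best rate for the unconditional law.

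# A Theoretical Analysis

## A.1 A Finite-Pool Bound and Consistency

**Setting.** We use the notation of Sections 3 and 4.1. Products and inequalities between functions on $\mathcal S$ are pointwise.

**Proposition 1** (Large-pool consistency with an explicit bound)**.** *Let $Q$ have finite support $\mathcal S$, let $v:\mathcal S\to\mathbb R$, $\delta>0$ and $0\le\kappa<\infty$, and draw the candidates independently from $Q$. Then inequality (4) holds for every $B\ge1$ and every pool. Furthermore:*

*(i) $\|\widehat Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\to0$ almost surely as $B\to\infty$.*

*(ii) For every $B\ge 1$,*

$$\|\overline Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\;\le\;\mathbb E\|\widehat Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\;\le\;\frac{2}{p_\star\sqrt B}\Big(\sum_{z\in\mathcal S}\frac{1-Q(z)}{Q(z)}\Big)^{1/2}.$$

*In particular, the unconditional error tends to zero and is $O(B^{-1/2})$.*

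*(iii) When $\sigma=0$, we have $\overline Q_{B,\kappa}=Q_\kappa=Q$ for all $B$.*

*Proof.* Write $q=\widehat q_B$ and $\varepsilon=\varepsilon_B$, so that $|q-Q|\le\varepsilon Q$. Constant factors cancel in (1) and (2), so we may center the scores at $v_\star$. Define the weights

$$w=\exp\Big\{-\frac{\kappa(v_\star-v)}{\sigma+\delta}\Big\},\qquad \widehat w=\exp\Big\{-\frac{\kappa(v_\star-v)}{\sigma_B+\delta}\Big\},$$

which take values in $(0,1]$. Put $W=\sum_z Q(z)w(z)$ and $\widehat W=\sum_z q(z)\widehat w(z)>0$. State $z$ occurs $Bq(z)$ times in the pool, and $w=1$ wherever $v=v_\star$. Hence

$$Q_\kappa=Qw/W,\qquad \widehat Q_{B,\kappa}=q\widehat w/\widehat W,\qquad W\ge p_\star .$$

**Standard deviations.** We have $\sigma^2=\frac12\sum_{y,z}Q(y)Q(z)\,(v(y)-v(z))^2$, and $\sigma_B^2$ is the same sum with $q$ in place of $Q$. Since $\max\{1-\varepsilon,0\}\,Q\le q\le(1+\varepsilon)Q$, comparing terms and taking square roots gives

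$$|\sigma_B-\sigma|\le\varepsilon\sigma .\tag{5}$$

**Weights.** For $x\ge0$ and $0<s\le t$, monotonicity and convexity of the exponential give

$$e^{-x/s}\;\le\; e^{-x/t}\;\le\;\frac st\,e^{-x/s}+\Big(1-\frac st\Big)e^{0}\;\le\; e^{-x/s}+\frac{t-s}{t}.$$

Take $x=\kappa(v_\star-v(z))$ and $\{s,t\}=\{\sigma+\delta,\ \sigma_B+\delta\}$. By (5),

$$|\widehat w-w|\le\frac{|\sigma_B-\sigma|}{\sigma+\delta}\le\varepsilon .\tag{6}$$

**Normalization.** Let $d=q\widehat w-Qw=(q-Q)\widehat w+Q(\widehat w-w)$. By (6) we have $|d|\le2\varepsilon Q$, so $|\widehat W-W|\le\|d\|_1\le2\varepsilon$. Therefore

$$W\,\|\widehat Q_{B,\kappa}-Q_\kappa\|_1=\big\|\,d+(W-\widehat W)\,\widehat Q_{B,\kappa}\big\|_1\le4\varepsilon .$$

Dividing by $2W\ge2p_\star$ proves (4).

**Consequences.** The strong law, applied to each of the finitely many frequencies, gives $\varepsilon_B\to0$ almost surely. With (4), this proves (i). Each $B\,\widehat q_B(z)$ is binomial with parameters $B$ and $Q(z)$, so

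$$(\mathbb E\,\varepsilon_B)^2\le\mathbb E\,\varepsilon_B^2\le\sum_{z}\frac{\operatorname{Var}\widehat q_B(z)}{Q(z)^2}=\frac1B\sum_z\frac{1-Q(z)}{Q(z)} .$$

Taking expectations in (4) gives the second inequality of (ii), and the first is Jensen's inequality. Finally, $\sigma=0$ makes $v$ constant, so $w=\widehat w=1$. Then $Q_\kappa=Q$ and $\overline Q_{B,\kappa}=\mathbb E\,\widehat q_B=Q$, which is (iii). □

## A.2 Uniformity and Scope of the Bound

The following remarks are not needed for Proposition 1.

**Uniformity in the selector.** The error $\varepsilon_B$ does not involve $\kappa$, $\delta$, or $v$, and $p_\star\ge\min_zQ(z)$. For a fixed finitely supported $Q$, inequality (4) thus gives

$$\sup_{\kappa\ge0,\ \delta>0,\ v}\ \|\widehat Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\le\frac{2\varepsilon_B}{\min_zQ(z)}\longrightarrow0\quad\text{almost surely.}$$

**Dependence on the proposal.** No bound tending to zero with $B$ can be uniform in both $\kappa$ and $Q$. Take $\mathcal S=\{0,1\}$, $v(z)=z$, and $Q(1)=p\in(0,1)$. State $1$ can be selected only if it is proposed, so $\overline Q_{B,\kappa}(1)\le Bp$, while $Q_\kappa(1)\to1$ as $\kappa\to\infty$. Hence $\sup_\kappa\|\overline Q_{B,\kappa}-Q_\kappa\|_{\mathrm{TV}}\ge1-Bp$, which approaches one as $p\to0$ at any fixed $B$.
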